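# Affinity Clustering on Random Graphs: Eightfold Contraction and Balanced Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Affinity clustering builds a hierarchy from the rounds of Borůvka's minimum spanning tree algorithm. Each round divides the number of clusters by at least two, and in the worst case the clusters can be very uneven. In experiments the algorithm is faster and its clusters are often well balanced, but existing average-case arguments stop at the first round.

This paper analyzes all rounds on the complete graph with independent random weights. The first round divides the number of clusters by four, and in later rounds the factor tends to *eight*. More precisely, $(\kappa+o(1))\,n/8^r$ clusters remain after round $r$ whenever $1\ll 8^r\ll n$, for a constant $\kappa>0$. The expected number of rounds is $\log_8 n+O(1)$, with bounded fluctuations. The same round count holds on $G(n,p)$ for every $p\ge 1/n$.

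We also prove that the hierarchy is balanced. After round $r$, all but a small fraction of the vertices lie in clusters of size $\Theta(8^r)$. If the algorithm is asked for a fixed number of clusters, then with probability close to one every cluster has linear size.

## 1 Introduction

Bateni *et al.* [4] introduced affinity clustering as a hierarchical clustering method for very large graphs. In each round, every cluster selects its lightest outgoing edge, and clusters merge along the selected edges. The number of rounds is the depth of the hierarchy, and it determines the cost of the distributed implementation. The standard bound is $\log_2 n$, but observed counts are much smaller. For example, Dhulipala *et al.* [7] report an average of 8.7 rounds on their large inputs.

A second attraction of the method is that its clusters tend to have similar sizes, a property used in later applications [6]. Bateni *et al.* show that balance fails in the worst case. They support it for random points in the first round, and note that their argument does not survive the contraction of the clusters.

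We ask what happens in the later rounds: *how fast does affinity clustering contract a random input, and does it stay balanced up to the top of the hierarchy?* We answer both parts for the complete graph with independent, identically distributed weights. There are three main results.

First, we find the asymptotic number of clusters in every round $r$ with $8^r=o(n)$ (Theorem 2). The contraction factor converges to 8.

Second, we determine the number of rounds up to an additive constant (Theorem 3). It is one third of the worst-case bound, and its upper tail is doubly exponential.

Finally, we prove balance. For fixed $k$, the ratio between the smallest and the largest of $k$ affinity clusters stays bounded away from zero in probability (Theorem 9). For single linkage on the same input, this ratio is about $1/n$. At every level of the hierarchy, most vertices lie in clusters whose sizes agree up to a constant factor (Theorem 10).

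The number 8 comes from the phase transition of the random graph. Scale the weights so that the giant component of Kruskal's algorithm appears at weight 1. We show that each round-$r$ cluster is started by the meeting of two Kruskal components of Horton–Strahler order $r-1$. Such components have about $4^r$ vertices each. They hold a fraction of about $2^{-r}$ of all vertices, during an interval of weights of length about $2^{-r}$. So they meet about $n\cdot(2^{-r})^2\cdot 2^{-r}=n/8^r$ times.

All results concern independent weights and the basic ("single") variant of affinity clustering. The proofs are in the appendix.

## 2 Related Work

Worst-case bounds for affinity clustering under hierarchical objectives were given by Hajiaghayi and Knittel [10]. We know of no earlier determination of the leading constant in the number of Borůvka rounds on the randomly weighted complete graph. Two other lines of research are close to this work.

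The first studies Horton–Strahler orders. Flajolet, Raoult and Vuillemin [9] and Kemp [11] showed that a uniform binary tree with $n$ leaves has expected order $\log_4 n+O(1)$. Kovchegov and Zaliapin [12] proved that the branch densities of Kingman's coalescent have an exponential decay rate between 2 and 4. They also wrote down differential equations for general collision kernels, and our formula (3) is the analogue of their formula for branch densities. In their terms, Theorem 2 is a geometric Horton law with exponent 8 for the multiplicative coalescent. We use the known link between orders and Newton's method, surveyed in [8], and a hyperbolic substitution like the one used for binary trees. Sao, Prokopenko and Lebrun-Grandié [13] observed that contracting nearest-neighbor edges collapses chains of the single-linkage dendrogram. Lemma 1 restates that correspondence in terms of orders.

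The second line studies the minimum spanning tree (MST) of the complete graph. Comparing Prim's algorithm with a branching process is a standard method there; see [1]. Addario-Berry *et al.* [3] derive the scaling limit of the tree from the critical random graph. Addario-Berry and Barrett [2] study the sizes of trees grown from prescribed source vertices. Both papers use the symmetry with which vertices attach after the critical window, and Lemma 11 is a version of this idea. In our setting the sources are created by the process itself.

## 3 Affinity Clustering and the Single-Linkage Dendrogram

Let $G=(V,E)$ be a connected graph with distinct weights. Write $K_r$ for the number of affinity clusters after round $r$, and $R$ for the first round with $K_R=1$. We set $K_r=1$ for $r>R$. To obtain exactly $k$ clusters, one stops at the first round with at most $k$ clusters and removes the heaviest edges of that round as needed [4].

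**Orders and ranks:** Kruskal's algorithm adds the MST edges by increasing weight. Each addition is a *merge* of two components, which we call its *sides*. The weight of the edge is the *time* of the merge.

**Definition 1** (Order and rank). *A singleton has order $0$. A merge whose sides have orders $b,b'$ has rank $\min(b,b')$, and it creates a component of order $\max(b,\,b',\,\min(b,b')+1)$. An $r$-birth is a merge of two components of order $r-1$. The order of a connected weighted graph is the order of its final component.*

This is the Horton–Strahler order of the single-linkage dendrogram. A component of order $r$ has at least $2^r$ vertices.

**Lemma 1.** *The edges selected in round $r+1$ are exactly the MST edges of rank $r$. Consequently, $R$ is the order of $G$, and $K_r-1$ is the number of merges of rank at least $r$. For $1\le r\le R$, the number of $r$-births is $K_r$. Moreover, the order of a weighted tree is at least the order of any subtree.*

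**The random model:** From now on, $G$ is the complete graph on $n$ vertices with i.i.d. continuous weights. Only the ordering of the weights matters, so we take them exponential with mean $n$. Let $G_t$ consist of the edges of weight at most $t$, and let $\mathcal C_u$ be the component of $u$ in $G_t$. Throughout,
$$N=n/8^r,\qquad \varepsilon=|t-1|,\qquad h(t)=\min(\varepsilon,\varepsilon^2).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

Each absent edge arrives at rate $1/n$. So for any symmetric condition on two sides and any fixed $u\ne v$, the expected number of merges satisfying the condition at times in $I$ is
$$\frac{n-1}{2}\int_I \mathbb P\big(\mathcal C_u\ne\mathcal C_v\text{ and they satisfy the condition}\big)\,dt. \tag{1}$$

## 4 The Number of Clusters and Rounds

**Theorem 2.** *There are positive constants $\rho_1=1/4,\rho_2,\rho_3,\dots$ such that*
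$$K_r/(n\rho_r)\to1\quad\text{in }L^1$$
*for every sequence $r=r(n)\ge1$ with $n/8^r\to\infty$. They satisfy*
$$\lim_{r\to\infty}8^r\rho_r=\kappa:=\frac{\pi^2a^3}{6},$$
*where $a\in(1,\infty)$ is the constant of Lemma 5. Moreover, $\mathbb E K_r\le C(1+n/8^r)$ for all $n$ and $r$.*

In particular, $K_r/K_{r+1}\to8$ in probability whenever $r\to\infty$ and $n/8^r\to\infty$.

**Theorem 3.** *For all $n$ and $r$,*
$$\mathbb P(R<r)\le C\,\frac{8^r}{n},\qquad \mathbb P(R>r)\le C\exp\!\big(-c\,(8^r/n)^{2/7}\big).$$
*In particular, $\mathbb E\,|R-\log_8n|\le C$.*

The lower bound on $R$ uses only edges of weight less than 1. So the theorem extends to sparse graphs, where the algorithm runs until each connected component is one cluster.

**Corollary 4.** *For every $p\ge1/n$, the bounds of Theorem 3 hold for $G(n,p)$ with i.i.d. continuous weights.*

### 4.1 Orders in a Branching Process

Let $\Pi_t$ be a Galton–Watson tree with Poisson($t$) offspring and i.i.d. continuous edge weights. Let $\sigma(t)$ be its survival probability and $\beta_i(t)$ the probability that it has $i$ vertices. We use the standard facts
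$$\beta_i(t)=\frac{(ti)^{i-1}e^{-ti}}{i!}\le Ci^{-3/2}e^{-cih(t)},\qquad \sigma(t)\le2\varepsilon. \tag{2}$$

Let $f_r(t)$ be the probability that $\Pi_t$ is finite and has order at least $r$. Put $q_r=\sigma+f_r$. By the last part of Lemma 1, $q_r$ is nondecreasing in $t$. For $r\ge1$, put
$$g_r=f_{r-1}-f_r,\qquad \rho_r=\frac12\int_0^\infty g_r(t)^2\,dt. \tag{3}$$
For example, $g_1(t)=e^{-t}$, so $\rho_1=1/4$. The next lemma comes from a recursion that is a small perturbation of Newton's iteration for a square root.

**Lemma 5.**

(a) *The sequence $2^rf_r(1)$, which starts $1,\ 2-2/e$, increases to a finite limit $a$.*

(b) *We have $f_r(t)\le C2^{-r}e^{-c2^r\varepsilon}$, and hence $q_r(t)\le C(2^{-r}+\varepsilon)$.*

(c) *For each real $\xi\ne0$, we have $2^rg_r(1+\xi2^{-r})\to\xi/\sinh(\xi/a)$.*

(d) *For $r\ge1$, we have $\rho_r=\frac12\int_0^\infty(f_r^2+2\sigma f_r)\,dt$.*

### 4.2 Orders in the Finite Graph

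Local convergence describes only a fixed number of rounds. To reach $r=\log_8n$, we need estimates that remain valid inside the critical window, where components have cycles.

**Lemma 6.**

(a) *Restrict $G_t$ to a fixed set of $\nu$ vertices containing $u$. The MST of the component of $u$ can be coupled to be a weighted subtree of $\Pi_{t\nu/n}$.*

(b) *Let $m=i+i'\le n/2$. The probability that $\mathcal C_u,\mathcal C_v$ are distinct trees of sizes $i,i'$ is*
$$\beta_i(t)\beta_{i'}(t)\exp\Big(O\Big(\frac{\varepsilon m^2}{n}+\frac{(1+t)m}{n}+\frac{m^3}{n^2}\Big)\Big).$$
*Given this event, their orders are those of independent copies of $\Pi_t$ conditioned on these sizes. If $tm^{3/2}\le cn$, dropping the requirement that they be trees multiplies the probability by $1+O(tm^{3/2}/n)$. The analogous statements hold for one component, with $m=i$.*

A branching process does not see that the giant component is unique. The next lemma supplies this information. Its proof changes the number of vertices while keeping the edge distribution fixed, which preserves the law of a component of given size, cycles included.

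**Lemma 7.**

(a) *For $1\le j\le n$,*
$$\mathbb P(\mathcal C_u\ne\mathcal C_v,\ \text{both have size}\ge j)\le Cj^{-1}\exp\big(-cjh(t)-cj^3/n^2\big).$$

(b) *For $1\le j\le n/100$,*
$$\mathbb P(\mathcal C_u\ne\mathcal C_v,\ \text{both have order}\ge r,\ |\mathcal C_u|\le j)\le C4^{-r}\exp\big(Cj^3/n^2-c2^r(\varepsilon+j^{-1/2})\big).$$

Let $D_j$ count the merges whose sides both have size at least $j$. Let $Y_{r,j}$ count the merges of rank at least $r$ with a side of size at most $j$. In the ranges of the lemma, (1) gives
$$\mathbb ED_j\le Cnj^{-3/2}e^{-cj^3/n^2},\qquad \mathbb EY_{r,j}\le CN\exp\big(Cj^3/n^2-c2^r/\sqrt j\big). \tag{4}$$
These bound $K_r$ from above, since $K_r-1\le D_j+Y_{r,j}$. For lower bounds we count births.

**Lemma 8.** *Let $r\ge1$.*

(a) *With probability at least $1-C/N$, the number of $r$-births by time $1-2^{-r-1}$ is at least $cN$.*

(b) *If $N\to\infty$, then with probability tending to one the number of $r$-births is at least $(1-o(1))n\rho_r$.*

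## 5 Balance of the Clusters

Shortly before $G_t$ becomes connected, it consists of one giant component and some isolated vertices. So for fixed $k$, single linkage returns $k-1$ singletons with probability tending to one. Affinity clustering cuts the same tree into large parts.

**Theorem 9.** *For every $k$ and $\eta>0$ there is $\delta>0$ with the following property. For all $n\ge k$, with probability at least $1-\eta$, each of the $k$ affinity clusters has at least $\delta n$ vertices.*

**Theorem 10.** *For every $\eta>0$ there is $\Lambda$ with the following property. Whenever $8^r\le n$, with probability at least $1-\eta$, all but at most $\eta n$ vertices lie in round-$r$ clusters of size between $8^r/\Lambda$ and $\Lambda8^r$.*

A cluster is born with about $4^r$ vertices and then grows by absorbing components of lower order. We describe this growth as an urn process.

**Definition 2** (Marking rule). *A marking rule declares each Kruskal component marked or unmarked, based only on the merges inside it. Singletons are unmarked, and any component containing a marked component is marked. We distinguish three kinds of merge.*

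- *A birth joins two unmarked sides into a marked component. This component is its block.*
- *An absorption joins an unmarked side to a marked side. The unmarked side is its block.*
- *A cut joins two marked sides.*

*The pieces at a given time are obtained from the marked trees of Kruskal's forest by deleting the edges of all cuts.*

Suppose we mark the components of order at least $r$, where $1\le r\le R$. By Lemma 1, the final pieces are then the round-$r$ clusters.

Fix a rule and a time $t_0$. Let $\mathcal F$ record the process up to $t_0$ and the later history of the unmarked components. This history includes when and how they become marked, but not the marked endpoints of absorption edges. Let $M_0$ be the number of marked vertices at time $t_0$. Let $k_1,k_2,\dots$ be the sizes of the later blocks, and put $M_i=M_0+k_1+\dots+k_i$. The *share* of a piece is its size divided by the current number of marked vertices.

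**Lemma 11.** *Condition on $\mathcal F$, suppose $M_0\ge1$, and put $\Gamma=\sum_i(k_i/M_i)^2$.*

(a) *The expected sum of the squared final shares is at most $\Gamma$ plus the sum of the squared shares at time $t_0$.*

(b) *Suppose there are no births after $t_0$. If a piece has share $x$ at time $t_0$, its final share has mean $x$ and variance at most $x\Gamma$.*

## A Appendix

### A.1 Section 3

*Proof of Lemma 1.* By Definition 1, a component has order at most $r$ exactly when all merges inside it have rank less than $r$. Let $F_r$ be the forest of MST edges of rank less than $r$. Assume inductively that the round-$r$ clusters are the components of $F_r$, and that there are at least two of them.

Let $e$ be the lightest edge leaving a cluster $Q$. It is an MST edge outside $F_r$, so its rank is at least $r$. The side of $e$ at its endpoint in $Q$ is contained in $Q$, because no lighter edge leaves $Q$. This side therefore has order at most $r$. Hence $e$ has rank $r$ and has a side of order $r$ inside $Q$.

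Conversely, every edge of rank $r$ has a side of order $r$, and this side lies within one cluster $Q$. It remains to show that each $Q$ has only one such edge. Suppose it has two, with sides $X,X'\subseteq Q$. These sides are not nested, since the next merge of each one leaves $Q$. So they are disjoint. The merge that first connects them has rank at least $r$, and its edge lies on the MST path between them. That path lies in $F_r$, a contradiction.

This completes the induction and gives the statements about $R$ and $K_r-1$. The number of components of order at least $r$ rises by one at each $r$-birth, falls by one at each merge of rank at least $r$, and otherwise does not change. For $1\le r\le R$ it starts at 0 and ends at 1, so the number of $r$-births is $K_r$.

Finally, the Kruskal components of a subtree are its nonempty intersections with the components of the whole tree. The rule in Definition 1 is monotone in both arguments and is at least their maximum. The last claim follows by induction over merges. $\square$

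### A.2 Section 4.1

*Proof of Lemma 5.* Conditioned on having $i$ vertices, $\Pi_t$ has the shape of a uniform labeled tree, and its edges are in uniformly random order. Let $p_{i,r}$ be the probability that such a tree has order at least $r$. Define
$$A_r=\sum_{i\ge1}p_{i,r}\frac{i^{i-1}z^i}{i!},\qquad B_r=\sum_{i\ge1}p_{i,r}\frac{i^{i-2}z^i}{i!}\qquad(0\le z\le1/e).$$
We view these as decreasing functions of $y=1-A_0\in[0,1]$. At $z=te^{-t}$ we have
$$A_r=tf_r(t),\qquad y=1-t+t\sigma(t).$$
Thus $y=1-t$ for $t\le1$. Since $A_0e^{-A_0}=te^{-t}$ and $A_0\le 1$, we also have $y\sim\varepsilon$ as $t\to1$, and $y\ge c\varepsilon$ for $\varepsilon\le1/2$.

The series $A_r-B_r$ counts trees with a distinguished edge, which we take to be the heaviest. Deleting it leaves an unordered pair of rooted trees whose edge orderings are independent and uniform. The whole tree has order at least $r$ in two disjoint cases: both parts have order at least $r-1$, or one has order at least $r$ and the other has order less than $r-1$. So for $r\ge1$,
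$$A_r-B_r=\tfrac12A_{r-1}^2+A_r(A_0-A_{r-1}),$$
that is,
$$A_r\,(y+A_{r-1})=\tfrac12A_{r-1}^2+B_r. \tag{5}$$
Also $B_r\le2^{-r}A_r$, because $p_{i,r}=0$ for $i<2^r$.

(a) Put $x_r=2^rA_r(0)$. By (5),
$$x_r-x_{r-1}=2^rB_r(0)/A_{r-1}(0)\in[0,1]. \tag{6}$$
Hence $1\le x_r\le r+1$.

Suppose that $y>0$ and $A_s(0)\le y/2$. For $r>s$ we have $2^{-r}\le A_s(0)\le y/2$, so (5) gives $A_r(y)/y\le(A_{r-1}(y)/y)^2$. Therefore
$$A_s(0)\le y/2\quad\Longrightarrow\quad A_r(y)\le y\,2^{-2^{r-s}}\ \text{ for all }r\ge s. \tag{7}$$

Since $z\,dB_r/dz=A_r$, we have $B_r(0)=\int_0^1y\,f_r(1-y)\,dy$. For large $r$, take $s=\lceil3r/4\rceil$ and split the integral at $y_*=2(s+1)2^{-s}$. Monotonicity of $f_r$ on $(0,1]$ and (7) give
$$B_r(0)\le y_*^2A_r(0)+f_r(1-y_*)\le Cr^32^{-5r/2}+2^{-2^{r-s}}\le C5^{-r}. \tag{8}$$
So the increments in (6) are $O((4/5)^r)$, and (a) follows.

(b) Given $y>0$, let $s$ be least with $a2^{-s}\le y/2$. Then $2^s<4a/y$. Use $A_r(y)\le a2^{-r}$ when $r\le s$, and (7) when $r>s$. In both cases $A_r(y)\le C2^{-r}e^{-c2^ry}$. This proves (b) for $\varepsilon\le1/2$. For larger $\varepsilon$, use $f_r\le\sum_{i\ge2^r}\beta_i$ and (2).

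(c) Put $H_r=y+A_r(y)$ and $\Phi(H)=(H^2+y^2)/(2H)$. Then (5) reads
$$H_r=\Phi(H_{r-1})+B_r/H_{r-1},\qquad H_0=1.$$
In particular, $H_r\ge2^{-r}$. The sequence $\widehat H_r=y\coth(2^ry/a)$ satisfies $\widehat H_r=\Phi(\widehat H_{r-1})$, and $\Phi$ is $\frac12$-Lipschitz on $[y,\infty)$. With (8), this gives, for $r\ge s$,
$$2^r|H_r-\widehat H_r|\le2^s|H_s-\widehat H_s|+C(4/5)^s.$$
As $y\to0$, the first term on the right tends to $|x_s-a|$. Since $s$ is arbitrary, the left side tends to zero whenever $r\to\infty$ and $y\to0$. For $t=1+\xi2^{-r}$ we have $2^ry\to|\xi|$, and so
$$2^rg_r(t)=\frac{2^r(H_{r-1}-H_r)}{t}\to|\xi|\Big(\coth\frac{|\xi|}{2a}-\coth\frac{|\xi|}{a}\Big)=\frac{\xi}{\sinh(\xi/a)}.$$

(d) Let $\varphi(t)=B_r/t$, evaluated at $z=te^{-t}$. This function is continuous. It tends to zero at $0$ and at $\infty$, since $0\le\varphi\le f_r$. Equation (5) can be written as $B_r=yA_r+\frac12A_r^2-\frac12(A_{r-1}-A_r)^2$. Hence, for $t\ne1$,
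$$\varphi'(t)=\frac{(1-t)A_r-B_r}{t^2}=\tfrac12g_r^2-\tfrac12f_r^2-\sigma f_r.$$
Integrating over $t$ proves (d). $\square$

### A.3 Section 4.2

*Proof of Lemma 6.* (a) Run Prim's algorithm from $u$. When a vertex $x$ is added, generate $\nu$ fresh Poisson processes of rate $1/n$ on $[0,t]$, one for each vertex. For each vertex $w$ not yet added, the first point of its process is the weight of $xw$. If there is no such point, the edge is absent from $G_t$.

In the branching process, give the image of $x$ one child for each point of all $\nu$ processes, with that point as the edge weight. When $w$ is added through $xw$, map it to the corresponding child. Attach independent copies of $\Pi_{t\nu/n}$ at the unused children. The result has the required law and contains the MST.

(b) Put $\theta=t/n$, and write $(x)_k$ for the falling factorial. The probability equals
$$\frac{(n-2)_{m-2}\;i^{i-2}\,i'^{\,i'-2}}{(i-1)!\,(i'-1)!}\,(1-e^{-\theta})^{m-2}\,e^{-\theta\left(m(n-m)+\binom m2-m+2\right)}.$$
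Divide by $\beta_i\beta_{i'}$ and use
$$\log\frac{(n-2)_{m-2}}{n^{m-2}}=-\frac{m^2}{2n}+O\Big(\frac mn+\frac{m^3}{n^2}\Big).$$
The logarithm of the quotient is then $(t-1)m^2/(2n)+O((1+t)m/n+m^3/n^2)$. Given the event, the two trees and their edge orderings are independent and uniform.

For the claim about cycles, we use Bollobás's bound [5, Chapter 5]: for $\ell\ge1$, there are at most $C^\ell i^{\,i-2+3\ell/2}$ connected graphs with $i$ labeled vertices and $i-1+\ell$ edges. So allowing cycles in a component of size $i$ multiplies the probability by at most $\sum_{\ell\ge0}\big(Ci^{3/2}(e^\theta-1)\big)^\ell$. The calculation for one component is the same. $\square$

*Proof of Lemma 7.* First let $t>16$. For $i\le n/2$, a union bound over spanning trees gives
$$\mathbb P(|\mathcal C_u|=i)\le\binom{n-1}{i-1}i^{i-2}(t/n)^{i-1}e^{-ti/2}\le(ete^{-t/2})^i\le e^{-ti/4}. \tag{9}$$
Summing over $i\ge j$ for the smaller component proves (a). Summing over $i\ge2^r$ proves (b). From now on let $t\le16$.

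We use two observations. First, given $\mathcal C_u$ with $v\notin\mathcal C_u$, the rest of the graph is unconditioned, so Lemma 6(a) applies to $\mathcal C_v$.

Second, let $\mathbb P_\nu$ refer to $G_t$ restricted to $\nu$ vertices. Let $\mathcal E_i$ be the event that $|\mathcal C_u|=i$, possibly together with a condition on the order of $\mathcal C_u$. Then $\mathbb P_\nu(\mathcal E_i)$ is $\binom{\nu-1}{i-1}e^{-ti(\nu-i)/n}$ times a quantity independent of $\nu$. The logarithmic mean is at least the geometric mean, so for $\nu>i$,
$$\mathbb P_\nu(\mathcal E_i)=\frac{\nu-1}{\nu-i}\,e^{-ti/n}\,\mathbb P_{\nu-1}(\mathcal E_i)\le\exp\Big(\frac{i}{\sqrt{\nu(\nu-i)}}-\frac{ti}{n}\Big)\mathbb P_{\nu-1}(\mathcal E_i). \tag{10}$$

(a) By (2) and Lemma 6(a), $\mathbb P_\nu(|\mathcal C_u|\ge j)\le C(\varepsilon+j^{-1/2})$ for all $\nu\le n$.

Suppose $j\ge2\varepsilon n$. Removing a component of size at least $j$ leaves offspring mean at most $t(1-j/n)\le1-j/(2n)$. So the probability in (a) is at most
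$$C(j/n+j^{-1/2})\,j^{-1/2}e^{-cj^3/n^2}.$$
This suffices, since $jh(t)\le j^3/n^2$.

If $j<2\varepsilon n$, it suffices to prove the bound $Cj^{-1}e^{-cj\varepsilon^2}$. For $t\le1$, this follows from (2) and Lemma 6(a), applied to each component in turn. For $t>1$, put $i_*=n(1-t^{-4/3})$ and split into two cases.

If $|\mathcal C_u|>i_*$, the rest of the graph has offspring mean at most $t^{-1/3}$. This case contributes at most $C(\varepsilon+j^{-1/2})j^{-1/2}e^{-cj\varepsilon^2}$.

For $|\mathcal C_u|=i\le i_*$, apply (10) $\lfloor d\rfloor$ times, where $d=n(t^{-4/3}-t^{-3/2})\ge c\varepsilon n$. In every step $\nu-i\ge nt^{-3/2}$ and $\nu\ge nt^{-1/6}$. So each step contributes a factor at most $\exp(-i(t-t^{5/6})/n)$, and the product is at most $Ce^{-ci\varepsilon^2}$. It follows that
$$\mathbb P(j\le|\mathcal C_u|\le i_*)\le Ce^{-cj\varepsilon^2}(\varepsilon+j^{-1/2}).$$
The component $\mathcal C_v$ contributes another factor $C(\varepsilon+j^{-1/2})$. In both cases, decreasing $c$ absorbs the powers of $\varepsilon\sqrt j$.

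(b) Put $s=1-(\varepsilon+j^{-1/2})/32\in[1/2,1)$. We claim that
$$\mathbb P(|\mathcal C_u|\le j,\ \mathcal C_u\text{ has order}\ge r)\le Ce^{Cj^3/n^2}f_r(s). \tag{11}$$
For $t\le s$, this follows from Lemma 6(a) and the monotonicity of order.

For $t>s$, put $n'=\lfloor ns/t\rfloor$. Since $n\ge100$, we have $n'\ge n/50\ge2j$. For $i\le j$, apply (10) from $n$ down to $n'$. With $\psi(x)=x-1-\log x$, the logarithm of the product of the factors is at most
$$i\log\frac{n-i}{n'-i}-\frac{ti(n-n')}{n}\le i\big(\psi(s)-\psi(t)\big)+\frac{C(t-s)i^2}{n}+C.$$
Now $\psi(s)\le(1-s)^2$, $\psi(t)\ge\varepsilon^2/32$ and $t-s\le2(\varepsilon+j^{-1/2})$. So the right side is at most
$$-\frac{i\varepsilon^2}{64}+\frac{C\varepsilon i^2}{n}+\frac{Cj^{3/2}}{n}+C\le C+\frac{Cj^3}{n^2}.$$
Sum over $i\le j$ and apply Lemma 6(a) on $n'$ vertices to obtain (11).

Given $\mathcal C_u$, the component $\mathcal C_v$ has order at least $r$ with probability at most $q_r(t)\le C2^{-r}(1+2^r\varepsilon)$. Multiply this by (11) and bound $f_r(s)$ by Lemma 5(b). $\square$

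*Proof of Lemma 8.* Fix $L\ge1$, put $J=L4^r$, and assume $N$ is large in terms of $L$. Let $I$ be an interval on which $\varepsilon\le L2^{-r}$. Let $Z$ count the $r$-births at times $t\in I$ whose sides are tree components of $G_{t-}$, each of size at most $J$.

Let $\tilde g_r(t)$ be the probability that $\Pi_t$ has order $r-1$ and size at most $J$. By (1) and Lemma 6(b),
$$\mathbb EZ=(1+O_L(1/N))\,\frac n2\int_I\tilde g_r^2\,dt.$$
By (2), $0\le g_r-\tilde g_r\le CJ^{-1/2}$. By Lemma 5(b), $\int g_r\le C4^{-r}$ and $\mathbb EZ\le CN$. Hence
$$\int_0^\infty(g_r^2-\tilde g_r^2)\,dt\le CL^{-1/2}8^{-r}. \tag{12}$$

Next we bound the variance. A birth counted by $Z$ is specified by a weighted tree on a set $S$, with largest weight $t$. It occurs when all other edges touching $S$ are heavier than $t$. Distinct $r$-births have disjoint vertex sets.

Take disjoint sets of sizes $m,m'$, with times $t\le t'$. The joint density of the two births is the product of their densities times $e^{tmm'/n}$, because only the $mm'$ edges between the sets are constrained twice. Given the first set, the number of choices for the second is $\binom{n-m}{m'}\le\binom n{m'}e^{-mm'/n}$. Since $(t-1)mm'/n\le4L^3/N$, we get
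$$\mathbb E\,Z(Z-1)\le e^{4L^3/N}(\mathbb EZ)^2,\qquad\text{and so}\qquad\operatorname{Var}Z=O_L(N).$$

For (a), take $I=[1-2^{-r},1-2^{-r-1}]$. Lemma 5(c), Fatou's lemma and positivity of each $g_r$ give $\int_Ig_r^2\ge c8^{-r}$ for all $r\ge1$. By (12), a large absolute $L$ gives $\mathbb EZ\ge cN$, and Chebyshev's inequality applies. For bounded $N$ the statement is trivial.

For (b), take $I=\{t>0:\varepsilon\le L2^{-r}\}$. By Lemma 5(b), the integral of $g_r^2$ outside $I$ is at most $Ce^{-cL}8^{-r}$. We have just seen that $\rho_r\ge c8^{-r}$. So $\mathbb EZ\ge(1-CL^{-1/2}-o(1))n\rho_r$. Apply Chebyshev's inequality and then let $L\to\infty$. $\square$

### A.4 Theorems of Section 4

*Proof of Theorem 2.* Substitute $t=1+\xi2^{-r}$ in (3). Lemma 5(b,c) and dominated convergence give
$$8^r\rho_r\to\frac12\int_{-\infty}^\infty\frac{\xi^2\,d\xi}{\sinh^2(\xi/a)}=\frac{\pi^2a^3}{6}.$$
The bound $\mathbb EK_r\le C(1+N)$ follows from (4) with $j=n^{2/3}$ when $n$ is large. It is trivial for bounded $n$.

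Now let $N\to\infty$. By Lemmas 1 and 8(b), $K_r\ge(1-o(1))n\rho_r$ with probability tending to one. For convergence in $L^1$, it remains to show that $\mathbb EK_r\le(1+o(1))n\rho_r$.

Fix $L\ge1$, and put $J=L4^r$ and $I=\{t>0:\varepsilon\le L2^{-r}\}$. Call a component *small* if it has at most $J$ vertices. Every merge of rank at least $r$ belongs to at least one of four classes.

1. *Neither side is small.* By (4), the expected number is at most $CL^{-3/2}N$.

2. *Some side is small, and the time is outside $I$.* By Lemma 7(b), and since $J^3/n^2\to0$, the expected number is at most $Ce^{-cL}N$.

3. *Some side is small and contains a cycle, and the time is in $I$.* By Lemma 6(b) and (2), $\mathcal C_u$ is small and contains a cycle with probability $O_L(J/n)$. On $I$ we have $q_r=O_L(2^{-r})$. So the expected number is $O_L(n\cdot|I|\cdot(J/n)\cdot2^{-r})=O_L(1)$.

4. *Some side is a small tree, and the time is in $I$.* Let $\tilde f_r\le f_r$ be the probability that $\Pi_t$ is small and has order at least $r$. By inclusion–exclusion and Lemma 6, the probability in (1) is at most
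$$2(1+o(1))\tilde f_rq_r-(1-o(1))\tilde f_r^2\le2f_rq_r-f_r^2+o(4^{-r}),$$
uniformly on $I$. Here we used that $2xq_r-x^2$ increases for $x\le q_r$. Since $2f_rq_r-f_r^2=f_r^2+2\sigma f_r$, Lemma 5(d) bounds the expected number by $n\rho_r+o(N)$.

Add the four bounds, recall that $n\rho_r\ge cN$, and let $L\to\infty$. $\square$

*Proof of Theorem 3.* One $r$-birth implies $R\ge r$, so the first bound follows from Lemma 8(a).

For the second bound, we may assume that $n$ is large, $N\le1$ and $2^r\le n$. Take $j=\gamma n^{2/3}N^{-2/21}$ for a small absolute constant $\gamma$. Since $N\ge n^{-2}$, we have $1\le j\le n/100$. Moreover,
$$j^3/n^2=\gamma^3N^{-2/7},\qquad 2^r/\sqrt j=\gamma^{-1/2}N^{-2/7}.$$
For $\gamma$ small enough, (4) gives
$$\mathbb P(R>r)\le\mathbb E(K_r-1)\le\mathbb ED_j+\mathbb EY_{r,j}\le Ce^{-cN^{-2/7}}.$$
Summing both tails gives the bound on $\mathbb E|R-\log_8n|$. $\square$

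*Proof of Corollary 4.* The graph has the law of $G_t$ with $t=-n\log(1-p)\ge1$. By Lemma 1, its number of rounds is the largest order of a component. This is at most $R$, and it is at least $r$ if an $r$-birth occurs before time 1. Apply Theorem 3 and Lemma 8(a). $\square$

### A.5 Section 5

*Proof of Lemma 11.* An unmarked component of size $k$ attaches to each marked vertex at the same rate $k/n$. The later evolution of the unmarked components does not depend on which vertex is chosen. So, given $\mathcal F$, the attachment points are independent and uniform on the current marked sets.

Put $\gamma_i=k_i/M_i$. At an absorption, a share $x$ becomes $(1-\gamma_i)x+\gamma_i\chi$, where $\chi$ is Bernoulli with mean $x$. The new share has conditional mean $x$ and conditional variance at most $\gamma_i^2x$. Summing these variances proves (b).

The shares sum to one, so an absorption raises the expected sum of squared shares by at most $\gamma_i^2$. A birth shrinks the old shares and adds a new share $\gamma_i$, so the same bound holds for births. This proves (a). $\square$

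*Proof of Theorem 9.* We may assume $n$ is large and $\eta<1$, and it suffices to obtain failure probability $O(\eta)$. Choose a large constant $N_0=N_0(k,\eta)$, and choose $r$ with $N_0\le N<8N_0$. Mark the components of order at least $r$. We choose further constants in turn, depending only on $k$ and $\eta$, so that each of the following holds with probability at least $1-\eta$.

1. We have $k<K_r\le K$, for a constant $K$. This follows from Lemma 8(a) and Theorem 2.

2. Both sides of every $r$-birth have more than $j=\gamma4^r$ vertices. Indeed, (4) gives $\mathbb EY_{r-1,j}\le CN_0e^{-c/\sqrt\gamma}$, which is at most $\eta$ for small $\gamma$.

3. After time $t_0=1+\lambda2^{-r}$, no merge has both sides of size at least $j'=\eta j/K$. Here $j'$ is a constant multiple of $4^r$, and $n/8^r$ is bounded. So the claim follows from (1) and Lemma 7(a) for large $\lambda$.

4. At time $t_0$ we have $M_0\le C'j$, for a constant $C'$. Indeed, $\mathbb EM_0\le nq_r(t_0)\le C(1+\lambda)N4^r$.

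By item 2, every marked component has more than $j\ge j'$ vertices. So the four items imply the following $\mathcal F$-measurable event. At time $t_0$ there are between $k+1$ and $K$ pieces, each of size more than $j$, and $M_0\le C'j$. After $t_0$ there are no births, and every block has size less than $j'$.

On this event,
$$\Gamma\le j'\sum_i\frac{k_i}{M_{i-1}M_i}\le\frac{j'}{M_0}.$$
Each piece has share $x\ge j/M_0\ge1/C'$ at time $t_0$. By Lemma 11(b) and Chebyshev's inequality, its final share is below $x/2$ with probability at most $4\Gamma/x\le4\eta/K$.

Thus, with probability $1-O(\eta)$, we have $K_r>k$ and every round-$r$ cluster has at least $n/(2C')$ vertices. Since $K_r>k$, each of the $k$ output clusters is a union of round-$r$ clusters. $\square$

*Proof of Theorem 10.* Again it suffices to prove the statement with $O(\eta)$ in place of $\eta$. The case $r=0$ is trivial. Clusters smaller than $8^r/\Lambda$ contain at most $K_r8^r/\Lambda$ vertices in total. By Theorem 2 this has expectation at most $Cn/\Lambda$, so Markov's inequality handles the small clusters.

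For the large clusters, put $J=L4^r$, where $L=L(\eta)\ge1$ is chosen below. We may assume that $N$ is large in terms of $L$ and $\eta$. Otherwise every cluster has size at most $n=N8^r\le\Lambda8^r$. The constants $c_\eta,C_\eta$ below do not depend on $L$.

Mark a component if it has order at least $r$ *or* size at least $J$. Take $t_0=1-2^{-r-1}$.

**Marked vertices.** By Lemma 8(a), with probability $1-O(\eta)$ the number of $r$-births by time $t_0$ is at least $cN$. Choose $\gamma=\gamma(\eta)$ small. By (4) for $Y_{r-1,\gamma4^r}$ and Markov's inequality, with probability $1-O(\eta)$ at most half of these births have a side of size at most $\gamma4^r$. (If $\gamma4^r<1$, none do.) The births have disjoint vertex sets, so $M_0\ge c_\eta n2^{-r}$.

**Blocks.** Let $i,i'<J$ and $m=i+i'$. We have
$$\mathbb P(\mathcal C_u\ne\mathcal C_v,\ |\mathcal C_u|=i,\ |\mathcal C_v|=i')\le C(ii')^{-3/2}e^{-cmh(t)}.$$
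For $t>16$ this follows from (9). For $t\le16$ it follows from Lemma 6(b) and (2), because $m^{3/2}/n$ is small and hence $\varepsilon m^2/n\le\varepsilon\sqrt m$. Integrating in (1), the expected number of merges with side sizes $i,i'$ is at most $Cn(ii')^{-7/4}$.

The squared size of a block equals its size plus twice the sum of $ii'$ over the merges inside it. Both sides of any such merge are unmarked, so they are smaller than $J$. The blocks are disjoint. Hence
$$\mathbb E\sum_\ell k_\ell^2\le n+Cn\sum_{i,i'<J}(ii')^{-3/4}\le C\sqrt L\,n2^r.$$

**Pieces.** The pieces at time $t_0$ lie inside components of $G_{t_0}$. By Lemma 6(a), their squared sizes have expected sum at most $n/(1-t_0)=n2^{r+1}$. Combine this with the last two steps, Lemma 11(a) and Markov's inequality. With probability $1-O(\eta)$, the final pieces $Q$ satisfy
$$\sum_Q|Q|^2\le C_\eta\,n^2\,\frac{\sqrt L\,n2^r}{(n2^{-r})^2}=C_\eta\sqrt L\,n8^r. \tag{13}$$

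**Clusters.** Every merge of rank at least $r$ is a cut, so the round-$r$ clusters are unions of pieces. Let $S$ be the number of other cuts.

The counting argument in Lemma 1 shows that the number of cuts is one less than the number of births. Each birth is either an $r$-birth, or a merge of two sides smaller than $J$ into a component of size at least $J$. There are at most $K_r$ of the first kind. By the same counting argument, there are $D_J+1$ merges of the second kind. Hence $S\le D_J+1$. By (4), and since $N\ge L^{3/2}$, we have $S\le C_\eta NL^{-3/2}$ with probability at least $1-\eta$.

At most $2S$ pieces are not whole clusters. By (13) and the Cauchy–Schwarz inequality, their total size is at most
$$\Big(2S\sum_Q|Q|^2\Big)^{1/2}\le C_\eta L^{-1/2}n.$$
Choose $L$ so that this is at most $\eta n$. Every other vertex lies in a cluster that is a single piece. By (13), the pieces larger than $\Lambda8^r$ contain at most $C_\eta\sqrt L\,n/\Lambda$ vertices, which is at most $\eta n$ for large $\Lambda$. $\square$
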